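# On the Hardness of Learning Consistent Path Abstraction Expressions: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Path abstraction expressions are concatenations of symbols and starred symbols, used for extracting data from Web pages. Yang, Mukherjee and Ramakrishnan proved that it is NP-complete to decide whether such an expression can accept given positive examples and reject given negative ones. This paper gives a simpler proof, by a reduction from Vertex Cover with two positive examples and one negative example per edge. The proof needs no normal form for consistent expressions, and it lowers the alphabet size from three to two. Over any alphabet with at least two symbols, the same construction shows that the existence problems for unambiguous and for inherently unambiguous sets of expressions are NP-complete. The former is hard already for two attributes. For the latter, whose complexity those authors left open, the number of attributes is part of the input.

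## 1 Introduction

A Web page that lists products usually displays the same attributes, such as a name and a price, for each of them. An occurrence of an attribute can be described by the string of tags on the path that leads to it in the document tree. Yang, Mukherjee and Ramakrishnan [10] proposed to generalize labeled paths into a *path abstraction expression* (PAE), a concatenation of factors of the form $c$ or $c^*$, where $c$ is a symbol. The expression is *consistent* if it accepts the labeled paths of its own attribute and rejects those of the others. Their main theorem is that deciding the existence of a consistent PAE is NP-complete.

### 1.1 Issues in Proving Hardness

The problem puts no bound on the size or shape of the expression, so a reduction must be able to decode *any* consistent PAE. The proof in [10], the only earlier one known to us, reduces from SAT and does this by forcing a normal form. It uses a separator symbol and three families of negative examples. The first family divides the expression into one block per variable. The second forces each block, after normalization, to be $0^*1^*$ or $1^*0^*$. The third encodes the clauses.

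No such control over the expression is necessary. For illustration, suppose that names occur at the paths $td \cdot b$ and $td \cdot font \cdot b$. A PAE that accepts both must read $font$ with a starred factor. Whatever else it contains, it therefore also accepts $td \cdot font \cdot font \cdot b$.

The same reasoning applies with counting. If a PAE accepts a string of length $k$, then in any other accepted string all but at most $k$ positions can be repeated freely. Now let positions stand for vertices, and for each edge forbid the string in which both endpoints are repeated. The exceptional positions must form a vertex cover.

### 1.2 Summary of Results

The alphabet is assumed to have at least two symbols, except where stated otherwise.

1. We give a short proof that the consistent PAE problem is NP-complete, even for two binary positive examples (Theorem 1). Apart from standard algorithms on finite automata, it uses only the NP-completeness of Vertex Cover.
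2. With one positive example, or over a one-symbol alphabet, the problem is solvable in polynomial time (Proposition 1). So neither parameter in Theorem 1 can be lowered unless P = NP.
3. The unambiguous PAEs problem is NP-complete, even for two attributes (Theorem 2). Its NP-completeness is stated in [10] with the proof omitted.
4. The inherently unambiguous PAEs problem is NP-complete when the number of attributes is part of the input (Theorem 3). It is shown in [10] to be decidable.

Section 2 fixes the definitions and Section 3 presents the results. Earlier work is discussed in Section 4, and Section 5 concludes. Appendix A contains the whole proof of Theorem 1.

## 2 Problem Formalization

The expressions and problems below are those of [10]. The finite alphabet $\Sigma$ may be fixed or given with the input. We write $\varepsilon$ for the empty string and $\|S\|$ for the total length of the strings in a finite set $S$. A *run* of a string is a maximal nonempty block of equal consecutive symbols.

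**Definition 1 (Path Abstraction Expression)** *A PAE is a concatenation $E = f_1 \cdots f_\ell$ of $\ell \ge 1$ factors. Each factor is either a plain factor $c$ or a starred factor $c^*$, with $c \in \Sigma$. The language of $E$ as a regular expression is denoted $\mathcal{L}(E)$.*

Thus $\alpha \in \mathcal{L}(E)$ iff there is a factorization $\alpha = \alpha_1 \cdots \alpha_\ell$ with $\alpha_t \in \mathcal{L}(f_t)$ for all $t$. We call such a factorization a *match*, and say that $f_t$ *consumes* the symbols of $\alpha_t$. For instance, when $aab$ is matched against $a^*bc^*$, the three factors consume $aa$, $b$ and nothing. A plain factor always consumes exactly one symbol. Every nonempty string is a PAE that accepts only itself.

**Definition 2 (Cover and Consistency)** *A PAE $E$ covers $S$ if $S \subseteq \mathcal{L}(E)$. It is consistent w.r.t. $\langle POS, NEG \rangle$ if it covers $POS$ and accepts no string of $NEG$.*

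When there are several attributes, each has its own finite set $S_i$ of examples and needs its own expression. This leads to three decision problems.

**Problem 1 (Consistent PAE)** *For finite sets of strings $POS$ and $NEG$, decide whether some PAE is consistent w.r.t. $\langle POS, NEG \rangle$.*

**Problem 2 (Unambiguous PAEs)** *For $S_1, \dots, S_r$, decide whether there are PAEs $E_1, \dots, E_r$ with each $E_i$ consistent w.r.t. $\langle S_i, \bigcup_{j \ne i} S_j \rangle$.*

**Problem 3 (Inherently Unambiguous PAEs)** *For $S_1, \dots, S_r$, decide whether there are PAEs $E_1, \dots, E_r$ with pairwise disjoint languages such that each $E_i$ covers $S_i$.*

We reduce from the following problem, which is NP-complete [6].

**Problem 4 (Vertex Cover)** *For a simple graph $G$ on the vertices $1, \dots, n$ and an integer $1 \le k \le n$, decide whether some set of at most $k$ vertices meets every edge.*

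## 3 Complexity of Learning PAEs

### 3.1 Learning Consistent PAEs

**Theorem 1** *Over any alphabet with at least two symbols, Problem 1 is NP-complete. It remains so when all examples are binary strings and $|POS| = 2$.*

**Proof.** The proof is given in Appendix A. □

The construction is as follows. Given $G$ and $k$, let $w = (01)^n$. For $i \ne j$, let $w_{ij}$ be obtained from $w$ by doubling its $i$-th and its $j$-th $0$. Put

$$POS = \{0^k,\ w\}, \qquad NEG = \{\, w_{ij} \mid \{i,j\} \text{ is an edge of } G \,\}. \tag{1}$$

Appendix A shows that a consistent PAE exists iff $G$ has a vertex cover of size at most $k$.

For illustration, take $n = 3$, $k = 1$ and the edges $\{1,2\}$ and $\{2,3\}$. Then $POS = \{0,\ 010101\}$ and $NEG = \{00100101,\ 01001001\}$. The vertex cover $\{2\}$ gives the consistent PAE $0^*1^*\,0\,1^*\,0^*1^*$. Adding the edge $\{1,3\}$ adds the negative example $00101001$, after which no consistent PAE exists.

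Two symbols and two positive examples are the least for which the problem can be hard.

**Proposition 1** *Problem 1 is solvable in polynomial time if $|POS| \le 1$ or $|\Sigma| = 1$.*

**Proof.** If $POS = \emptyset$, any sufficiently long string is a consistent PAE. If $POS = \{\alpha\}$ with $\alpha \ne \varepsilon$, it suffices to test the PAE $\alpha$. If $POS = \{\varepsilon\}$, every factor of a cover is starred, so it suffices to test $c^*$ for each $c \in \Sigma$.

Finally, let $\Sigma = \{0\}$ and $|POS| \ge 2$, and let $0^p$ be the shortest positive example. Every cover has a starred factor and at most $p$ plain ones, so its language contains $\mathcal{L}(0^p0^*)$. It suffices to test $0^p0^*$. □

### 3.2 Learning Unambiguous PAEs

The examples (1) also settle the two problems with several attributes.

**Theorem 2** *Over any alphabet with at least two symbols, Problem 2 is NP-complete. It remains so for $r = 2$.*

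**Proof.** An instance is a conjunction of $r$ instances of Problem 1, so the problem is in NP.

For hardness, take $S_1 = POS$ and $S_2 = NEG$ from (1). Every string of $S_2$ has exactly $n+2$ zeros, and every string of $S_1$ has at most $n$. Hence the PAE consisting of $n+2$ copies of $0\,1^*$ is consistent w.r.t. $\langle S_2, S_1 \rangle$. The instance is therefore solvable iff some PAE is consistent w.r.t. $\langle POS, NEG \rangle$. □

**Theorem 3** *Over any alphabet with at least two symbols, Problem 3, with $r$ part of the input, is NP-complete.*

**Proof.** An empty $S_i$ does not affect the answer and may be discarded. Indeed, once the other expressions are chosen, we can take for $E_i$ a string with more runs than any of them has factors.

By Lemma 1 in Appendix A, each $E_i$ in a solution can then be replaced by a cover of $S_i$ with at most $\|S_i\|+1$ factors, without enlarging its language. Guess these short covers, check that they accept their examples, and check pairwise disjointness with product automata. This puts the problem in NP.

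For hardness, take as example sets the set $POS$ of (1) and the singleton $\{w_{ij}\}$ for each edge $\{i,j\}$. In any solution, the expression covering $POS$ is consistent w.r.t. $\langle POS, NEG \rangle$. Conversely, a consistent PAE together with the distinct strings $w_{ij}$, each viewed as a PAE, is a solution. □

## 4 Related Work

The result reproved here comes from wrapper construction. The proof has antecedents in concept learning and sequence learning.

**Wrapper Construction** The closest work is that of Yang, Mukherjee and Ramakrishnan [10], to whom Problems 1–3 and the NP-completeness statements for Problems 1 and 2 are due. Their reduction already uses just two positive examples, over three symbols. They also observe that the positive examples bound the size of a shortest consistent PAE, and our Lemma 1 spells out that observation. The difference lies in the hardness proof. Theirs stores a truth assignment in the order of the starred factors, and first determines the shape of the whole expression. Ours stores a vertex cover in the positions consumed by plain factors, which can be read from one match against an arbitrary expression.

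**Grammar Inference and Concept Learning** Gold [3] and Angluin [1] proved hardness of finding smallest automata and regular expressions consistent with examples. Encoding a covering problem by one reference positive example and one perturbed negative example per constraint is a known technique. Haussler [4] used it for smallest consistent conjunctions, and Mascle, Fijalkow and Lagarde [8] use it for temporal formulas on words. Our examples $w$ and $w_{ij}$ follow that pattern. In those problems a bound on the size of the hypothesis is part of the input. Problem 1 has no such bound, and the second positive example $0^k$ takes its place.

**Sequence Learning** Maier [7] reduced Vertex Cover to the longest common subsequence problem. This is related to our argument, since the plain factors of a PAE spell a common subsequence of the strings it accepts. Jiang and Li [5] and Middendorf [9] studied the hardness of finding subsequences and supersequences consistent with examples. Czerwiński, Martens and Masopust [2] proved that separating regular languages by a single subsequence is NP-complete, and their reduction also expresses a numerical bound through the languages to be separated. None of these results is used in our proofs.

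## 5 Conclusion

The hardness of learning a consistent PAE follows from two facts: a short positive example limits the number of plain factors, and a symbol consumed by a starred factor can be repeated.

The second fact is specific to PAEs. Appendix B of [10] gives a separate NP-completeness theorem for union-free regular expressions with the option operator "?". Our reduction does not apply to that class, where a symbol can be optional without being repeatable. We also leave open the complexity of Problem 3 for a fixed number $r \ge 2$ of attributes.

## References

[1] D. Angluin. On the complexity of minimum inference of regular sets. *Information and Control*, 39(3):337–350, 1978.

[2] W. Czerwiński, W. Martens, and T. Masopust. Efficient separability of regular languages by subsequences and suffixes. arXiv:1303.0966, 2013.

[3] E. M. Gold. Complexity of automaton identification from given data. *Information and Control*, 37(3):302–320, 1978.

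[4] D. Haussler. Quantifying inductive bias: AI learning algorithms and Valiant's learning framework. *Artificial Intelligence*, 36(2):177–221, 1988.

[5] T. Jiang and M. Li. On the complexity of learning strings and sequences. *Theoretical Computer Science*, 119:363–371, 1993.

[6] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum Press, 1972.

[7] D. Maier. The complexity of some problems on subsequences and supersequences. *Journal of the ACM*, 25(2):322–336, 1978.

[8] C. Mascle, N. Fijalkow, and G. Lagarde. Learning temporal formulas from examples is hard. arXiv:2312.16336.

[9] M. Middendorf. On finding various minimal, maximal, and consistent sequences over a binary alphabet. *Theoretical Computer Science*, 145:317–327, 1995.

[10] G. Yang, S. Mukherjee, and I. V. Ramakrishnan. On precision and recall of multi-attribute data extraction from semistructured sources. In *IEEE International Conference on Data Mining (ICDM)*, 2003.

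## Appendix

## A Proof of Theorem 1

The following lemma is needed only for membership in NP.

**Lemma 1** *If a PAE $E$ covers a nonempty finite set $S$, then some PAE $E'$ with at most $\|S\|+1$ factors satisfies $S \subseteq \mathcal{L}(E') \subseteq \mathcal{L}(E)$.*

**Proof.** Fix one match for each string of $S$. Keep the first factor of $E$ and every factor that consumes a symbol in one of these matches, and delete the rest. At most $\|S\|+1$ factors remain, and the matches survive. Since $S \ne \emptyset$, only starred factors were deleted, so the language has not grown. □

**Proof of Theorem 1.** If $POS = \emptyset$, any sufficiently long string is a consistent PAE. Otherwise, by Lemma 1, it suffices to guess a PAE with at most $\|POS\|+1$ factors and test it on each example. So the problem is in NP.

For hardness, let $(G,k)$ be an instance of Vertex Cover, and construct in polynomial time the examples (1):

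$$POS = \{0^k,\ w\}, \qquad NEG = \{\, w_{ij} \mid \{i,j\} \text{ is an edge of } G \,\},$$

where $w = (01)^n$ and $w_{ij}$ is $w$ with its $i$-th and $j$-th $0$ doubled.

*Suppose that $G$ has a vertex cover $C$ of size at most $k$.* Add vertices until $|C| = k$, and let

$$E = x_1 1^* \, x_2 1^* \cdots x_n 1^*, \qquad x_i = \begin{cases} 0 & \text{if } i \in C, \\ 0^* & \text{if } i \notin C. \end{cases}$$

Then $E$ accepts $0^k$ and $w$. The string $w_{ij}$ has $2n$ runs, $E$ has $2n$ factors, and no factor can consume symbols from two runs. So in a match of $w_{ij}$, the $t$-th factor must consume exactly the $t$-th run. In particular $x_i$ and $x_j$ must each consume $00$, which requires $i, j \notin C$. Since $C$ meets every edge, $E$ accepts no string of $NEG$.

*Conversely, suppose that $E$ is any consistent PAE over $\Sigma$.* Since it accepts $0^k$, it has at most $k$ plain factors. Fix a match of $w$, and let $C$ be the set of those $i$ for which the $i$-th $0$ is consumed by a plain factor. Then $|C| \le k$. If an edge $\{i,j\}$ missed $C$, the $i$-th and $j$-th $0$ would be consumed by starred factors. These could consume the extra copies as well, so $E$ would accept $w_{ij} \in NEG$. Hence $C$ is a vertex cover. □
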